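# Community Detection in Scale-free Networks: Larger Approximation Factors by Damped Rounding and Plurality Following

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dinh and Thai proved that maximum modularity can be approximated within a factor ζ(γ)/ζ(γ−1) − ε in networks whose degree sequence follows a power law with exponent γ > 2. This factor is about 0.147 at γ = 2.1 and 0.514 at γ = 2.5. For all sufficiently large networks of the same class, we give a randomized polynomial-time algorithm with expected factor 1/4 + 3/(4√ζ(γ−1)) − ε, which is larger for every γ > 2. The same algorithm achieves 1/2 − ε for γ ≥ 2.1 and 3/4 − ε for γ ≥ 2.5. When the edges are wired at random, we show that a linear-time algorithm achieves, with high probability, a factor 1 − O((γ−2) log²(1/(γ−2))). As γ decreases to 2, this factor tends to one, whereas the earlier factor tends to zero.

**Index Terms**—Modularity, approximation algorithm, scale-free networks, semidefinite programming, configuration model.

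## 1 Introduction

In many social, technological and biological networks, the fraction of vertices of degree k is roughly proportional to $k^{-\gamma}$, usually with 2 < γ < 3. A standard way to find communities in such networks is to maximize modularity. The problem is NP-hard [5], and on general graphs it has no constant-factor approximation unless P = NP [7].

Dinh and Thai [8] showed that a power-law degree sequence helps. For γ > 2, their linear-time Low-degree Following (LDF) algorithm finds modularity at least ζ(γ)/ζ(γ−1) − ε. Since modularity is at most one, this is also an approximation factor. However, the factor is small for many of the exponents seen in practice, and it vanishes as γ approaches 2.

In this paper we compare the output with the optimum of the given network, rather than with one. We obtain two results.

- **Arbitrary wiring (Theorem 1).** On every sufficiently large network of the class studied in [8], a randomized polynomial-time algorithm has a larger factor for every γ > 2. Up to ε, its expected factor is at least 1/2 for γ ≥ 2.1 and at least 3/4 for γ ≥ 2.5.
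- **Random wiring (Theorem 3).** In the random model of Aiello, Chung and Lu [2], a linear-time algorithm has, with high probability, a factor that tends to one as γ decreases to 2.

**Related work.** Ostroumova Prokhorenkova, Prałat and Raigorodskii [13] cut a spanning tree into small pieces to obtain modularity about n/m in connected graphs with n vertices, m edges and small maximum degree. Adapted to disconnected power-law networks, their argument gives about L = (2ζ(γ)−1)/ζ(γ−1). Agdur, Kamčev and Skerman [1] proved lower bounds of order $\bar d^{-1/2}$ for average degree $\bar d$, with a constant that vanishes as γ approaches 2.

For general graphs, semidefinite programming gives additive guarantees [7], [12]. The smallest published error we know is 0.3790, due to García-Soriano and Miyauchi [10]. Running both their algorithm and the tree algorithm gives the factor max{L, L/(L+0.379)}. Table 1 compares the guarantees. Our concern is the range 2 < γ ≤ 3; the tree bound overtakes ours just above γ = 3.

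**Table 1.** Worst-case approximation factors, with ε omitted.

| γ | 2.01 | 2.05 | 2.1 | 2.2 | 2.3 | 2.5 | 2.7 | 3 |
|---|---|---|---|---|---|---|---|---|
| LDF [8] | .016 | .078 | .147 | .267 | .364 | .514 | .620 | .731 |
| [13] with [10] | .056 | .220 | .346 | .483 | .556 | .644 | .754 | .854 |
| Theorem 1 | .324 | .415 | .500 | .567 | .628 | .750 | .801 | .855 |

Our first algorithm uses the conditioning method of Barak, Raghavendra and Steurer [4] and of Raghavendra and Tan [14]. It also uses the Gaussian roundings of [9], [11], analyzed by convexity as in [10], [12]. We add a *damping* step that shrinks only the marginal part of the solution, and we combine the result with an exact treatment of degree-one vertices. Shrinking marginals was used for Max Bisection by Austrin, Benabbas and Georgiou [3], and padding vectors with private coordinates goes back to Zwick's outward rotations [16]. The local rule in our second algorithm is a form of the label propagation rule of Barber and Clark [17].

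**Organization.** Section 2 fixes notation and removes the leaves from the problem. Section 3 proves the worst-case guarantees. Section 4 treats random networks, and Section 5 concludes.

## 2 Modularity and the Core of a Network

Let G = (V,E) be an undirected graph without isolated vertices. It has n vertices, m edges, degrees $k_i$ and maximum degree Δ. The volume of a vertex set is the sum of its degrees. If community t of a division 𝒞 has $E_t$ internal edges and volume $K_t$, then the modularity of 𝒞 is

$$Q(\mathcal C)=\sum_t\Big(\frac{E_t}{m}-\frac{K_t^2}{4m^2}\Big).\tag{1}$$

Its maximum over all divisions is denoted by $Q_{opt}\in[0,1]$.

A *leaf* is a vertex of degree one. The *core* U is the set of all other vertices, which we assume to be nonempty. Define

- u, the number of leaves divided by 2m;
- a, the fraction of edges that join two leaves;
- h, the fraction of edges that join two core vertices.

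Counting leaves shows that a fraction 2u − 2a of the edges join a leaf to the core. Hence

$$0\le a\le u,\qquad h=1-2u+a.\tag{2}$$

Give a core vertex i with $l_i$ leaf neighbors the weight $w_i=(k_i+l_i)/(2m)$. Then $\sum_i w_i=1-a$ and $\sum_i w_i^2\le\Delta/m$. For a labeling x of U, put

$$F(x)=\frac1m\sum_{ij\in E(U)}\mathbf 1[x_i=x_j]-\sum_{i,j\in U}w_iw_j\mathbf 1[x_i=x_j].$$

The *extension* of x is the following division of V. Core vertices are grouped by label, each leaf attached to the core joins its neighbor, and each edge between two leaves is a separate community.

**Lemma 1.** *The extension of x has modularity 1 − h + F(x) − a/m. Moreover, for every integer q ≥ 1,*

$$u-\frac{\Delta+1}{m}\ \le\ Q_{opt}\ \le\ 1-h+\max_{x\in[q]^U}F(x)+\frac1q .$$

*Proof.* The first claim follows from (1). For the lower bound, give all core vertices different labels and use 1 − h ≥ u.

In an optimal division every leaf is with its neighbor, as observed in [5]. Indeed, moving a leaf into its neighbor's community, of volume K < 2m, gains 1/m and costs at most (2K+1)/(4m²) < 1/m. Omitting the volumes of the leaf–leaf edges can only increase (1). So $Q_{opt}\le1-h+F(x)$ for the labeling x induced on U.

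Now map the labels of x independently and uniformly into [q]. The first sum in F does not decrease, and the second increases by at most 1/q in expectation. ∎

## 3 Improved Approximation Factors for Scale-free Networks

### 3.1 Damped Rounding (DR) Algorithm

The algorithm first computes a fractional labeling in which a typical pair of core vertices is almost uncorrelated. This is the method of [4], [14], and we include the short argument.

**Lemma 2.** *For fixed δ ∈ (0,1) and q = ⌈1/δ⌉, one can compute in polynomial time probability vectors $p_i\in\mathbb R^q$ (i ∈ U) and a positive semidefinite matrix $(c_{ij})$ with the following properties. Put $s_{ij}=\langle p_i,p_j\rangle$ and*

$$A=\frac1m\sum_{ij\in E(U)}s_{ij}-\sum_{i,j}w_iw_js_{ij},\qquad B=\frac1m\sum_{ij\in E(U)}c_{ij}.$$

*Then*

1. *$c_{ii}=1-\|p_i\|^2$ and $c_{ij}\ge-1/2$;*
2. *$\sum_{i,j}w_iw_j|c_{ij}|\le3\delta$;*
3. *$A+B\ge Q_{opt}-(1-h)-2\delta$.*

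*Proof.* Let $T=\lceil2\delta^{-4}\ln q\rceil$. Maximize F over the level-(T+2) Lasserre relaxation with alphabet [q], and call the value F\*. Then F\* ≥ max F. As usual, we suppress numerical errors, which can be made arbitrarily small in polynomial time.

The solution provides consistent distributions of labels on all sets of at most T+2 vertices. After conditioning on the labels of at most T vertices, the covariance matrix of the indicators $\mathbf 1[x_i=r]$ is positive semidefinite [14].

For any such conditioning, let $p_i$ be the distribution of $x_i$, and let $c_{ij}=\Pr[x_i=x_j]-s_{ij}$. The matrix $(c_{ij})$ is a sum of q principal submatrices of the covariance matrix, so it is positive semidefinite. Its diagonal is as claimed. Also,

$$c_{ij}\ge-s_{ij}\ge-\|p_i\|\|p_j\|,\qquad c_{ij}\ge-\sqrt{c_{ii}c_{jj}}\ge-1+\|p_i\|\|p_j\|.$$

Adding these proves property 1.

Draw vertices $i,j,i_1,i_2,\dots$ independently with probabilities proportional to w. The expected entropy of $x_i$ given $x_{i_1},\dots,x_{i_t}$ lies in [0, ln q]. When t increases by one, it drops by the expected mutual information $I(x_i;x_j\mid x_{i_1},\dots,x_{i_t})$. For some t < T, this drop is at most (ln q)/T.

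Condition on labels of these t vertices, drawn from their local distribution. Let F′ be the conditioned objective value, and let $\Gamma=\sum w_iw_j|c_{ij}|$. Then E F′ = F\*. By the inequalities of Pinsker and Jensen, $\mathbb E\,\Gamma\le\sqrt{2\ln q/T}\le\delta^2$. Exhaustive search therefore finds a conditioning with

$$F'-\Gamma/\delta\ge F^*-\delta.$$

Since |F′| and |F\*| are at most one, property 2 follows. Finally, $A+B=F'+\sum w_iw_jc_{ij}\ge F'\ge F^*-\delta$, and Lemma 1 gives property 3. ∎

We use four random ways of labeling unit vectors. In each, two vectors with inner product y receive the same label with a probability φ(y) that depends only on y. We name each rounding by its function φ.

Labeling by the side of a random hyperplane [11] gives

$$\varphi_2(y)=\frac12+\frac{\arcsin y}{\pi}.$$

Labeling a vector by which of three independent Gaussian vectors has the largest inner product with it [9] gives, by [6],

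$$\varphi_3(y)=\frac13+\frac{3}{4\pi^2}\Big[\pi\Big(\arcsin y+\arcsin\frac y2\Big)+\arcsin^2y-\arcsin^2\frac y2\Big].\tag{3}$$

Using the pair of labels from independent runs of these two gives $\varphi_6=\varphi_2\varphi_3$. Using $\varphi_3$ with probability 1/4 and $\varphi_6$ otherwise gives $\varphi_*=(\varphi_3+3\varphi_6)/4$. All four functions are continuous on [−1,1] and have nonnegative Taylor coefficients. In particular, they are convex on [0,1].

Convexity helps on the edges, but it hurts in the negative term of F, where pairs with large $s_{ij}$ are overcharged. We therefore multiply $s_{ij}$ by a parameter θ ≤ 1. This gives up part of A, which we recover with a separate, independent rounding.

> **Algorithm 1. Damped Rounding (parameter δ)**
> 1. Compute $p_i$, $s_{ij}$ and $c_{ij}$ by Lemma 2.
> 2. Form one labeling by drawing each $x_i$ independently from $p_i$.
> 3. For each pair (φ, θ) in Table 2, find unit vectors $z_i$ with $\langle z_i,z_j\rangle=\theta s_{ij}+c_{ij}$ for i ≠ j, and label them by the rounding φ.
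> 4. Extend the six labelings to V and return the division with the largest modularity.

The vectors in line 3 exist because $\theta(s_{ij})+(c_{ij})+(1-\theta)\,\mathrm{diag}(\|p_i\|^2)$ is positive semidefinite with unit diagonal. We write $Q_{DR}$ for the expected modularity of the output.

### 3.2 Analysis of the Rounding

Fix a rounding φ, a point $y_0\in[0,1)$ and θ ∈ [0,1]. Put

$$\kappa=\varphi(0),\qquad\sigma=\varphi'(y_0),\qquad\beta=\kappa+\sigma y_0-\varphi(y_0)\ge0.$$

The tangent to φ at $y_0$ is then κ − β + σy. Call $(\varphi,y_0,\theta)$ *admissible* if φ(θ) ≤ κ + σθ and, in addition, either θ ≥ 1/2 or φ = φ₃.

**Lemma 3.** *For an admissible triple,*

$$\varphi(y)\le\kappa+\sigma y\ \ \text{on }[0,\theta],\qquad\varphi(y)\ge\kappa-\beta+\sigma y\ \ \text{on }[-\tfrac12,1].$$

*Proof.* Convexity gives the first inequality, and the second for y ≥ 0. It remains to show that φ(−t) ≥ κ − σt for 0 < t ≤ 1/2.

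Suppose θ ≥ 1/2. As the Taylor coefficients are nonnegative, φ(−t) ≥ 2κ − φ(t) ≥ κ − σt.

Suppose φ = φ₃. The power series of arcsin shows that $\arcsin^2t-\arcsin^2(t/2)\ge3t^2/4$. It also shows that $\pi(\arcsin t+\arcsin(t/2)-3t/2)/t^2$ increases with t. At t = 1/2 this ratio is below 0.34, so it is always below 3/4. By (3), φ₃(−t) ≥ 1/3 − 9t/(8π). The claim follows because σ ≥ φ₃′(0) = 9/(8π). ∎

For an admissible triple, define

$$Z=1+\sigma(1-\theta),\qquad\omega=1-\sigma\theta+\beta-\kappa.$$

**Lemma 4.** *For every ε > 0 there is δ > 0 such that the following holds whenever Δ/m is sufficiently small. If $(\varphi,y_0,\theta)$ is admissible and Algorithm 1 uses (φ, θ), then*

$$Q_{DR}\ \ge\ \frac{\sigma Q_{opt}-\beta+u\cdot\min\{2\omega,\ \omega+\kappa(2-u)\}}{Z}-\varepsilon.\tag{4}$$

*Proof.* Let $Q_0$ and $Q_1$ be the expected modularities obtained from line 2 and from the pair (φ, θ), respectively. Put ξ = (Δ+1)/m. This bounds the sum of the term a/m in Lemma 1 and the diagonal contribution $\sum w_i^2$.

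In line 2, distinct vertices receive the same label with probability $s_{ij}$. Hence

$$Q_0\ge1-h+A-\xi.\tag{5}$$

In line 3, all inner products are at least −1/2. By Lemma 3, a core edge ij is internal with probability at least

$$\kappa-\beta+\sigma(\theta s_{ij}+c_{ij}).$$

By uniform continuity, there is a constant M, depending only on ε, such that |φ(y) − φ(y′)| ≤ ε/2 + M|y − y′| on [−1,1]. Since $\theta s_{ij}\in[0,\theta]$, Lemma 3 shows that distinct vertices receive the same label with probability at most

$$\kappa+\sigma\theta s_{ij}+\varepsilon/2+M|c_{ij}|.$$

Use the lower bound in the first sum of F and the upper bound in the second. With property 2 of Lemma 2, we obtain

$$Q_1\ge1-h+(\kappa-\beta)h-\kappa(1-a)^2+\sigma(\theta A+B)-\varepsilon/2-3M\delta-\xi.\tag{6}$$

The algorithm returns its best division, so $ZQ_{DR}\ge Q_1+\sigma(1-\theta)Q_0$. In this combination of (5) and (6), both A and B have coefficient σ. We can therefore apply property 3 of Lemma 2. For small δ and ξ, it gives

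$$ZQ_{DR}\ge\sigma Q_{opt}+J(a)-\varepsilon,\qquad J(a)=(1-\sigma\theta)(1-h)+(\kappa-\beta)h-\kappa(1-a)^2.$$

After substituting h from (2), J is a concave function of a ∈ [0,u]. Its values at the endpoints are

$$J(0)=2\omega u-\beta,\qquad J(u)=(\omega+\kappa(2-u))u-\beta.$$

Dividing by Z ≥ 1 proves (4). ∎

Table 2 lists the five triples that we use. The *slack* is κ + σθ − φ(θ). It is nonnegative in every row, so all five triples are admissible. The columns σ, β and slack are evaluations of the closed forms above, shown to five decimals. The columns ρ, b and ν are rounded in the safe direction, so that

$$\rho\le\sigma/Z,\qquad b\ge\beta/Z,\qquad\nu\le\min\{2\omega,\ \omega+1.6\kappa\}/Z.$$

**Table 2.** Parameters. The value of κ is 1/3 for $\varphi_3$, 5/24 for $\varphi_*$ and 1/6 for $\varphi_6$.

| Row | φ | y₀ | θ | σ | β | slack | ρ | b | ν | Interval |
|---|---|---|---|---|---|---|---|---|---|---|
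| 1 | $\varphi_3$ | 0 | 0 | .35810 | 0 | 0 | .263 | 0 | .88 | [0, .08] |
| 2 | $\varphi_3$ | .2 | .36 | .38721 | .00314 | .00045 | .310 | .0026 | .84 | [.08, .3] |
| 3 | $\varphi_3$ | .5 | .8 | .47100 | .03420 | .00471 | .430 | .0313 | .59 | [.3, .45] |
| 4 | $\varphi_*$ | .545 | .876 | .53320 | .07470 | .00022 | .500 | .0701 | .68 | [.45, .7] |
| 5 | $\varphi_6$ | .71 | .993 | .74840 | .21283 | .00150 | .744 | .2118 | .56 | [.7, 1] |

### 3.3 Power-law Degree Sequences

As in [2], [8], a *P(α,γ) network* has $\lfloor e^\alpha/k^\gamma\rfloor$ vertices of degree k for every k ≥ 1. One leaf is added if the degree sum is odd. Nothing is assumed about the wiring. For fixed γ > 2 and α → ∞,

$$n\sim\zeta(\gamma)e^\alpha,\qquad2m\sim\zeta(\gamma-1)e^\alpha,\qquad\Delta\le e^{\alpha/\gamma},\qquad u\to\frac1{\zeta(\gamma-1)}.\tag{7}$$

**Theorem 1.** *Fix γ > 2 and ε > 0. With a suitable constant δ, Algorithm 1 runs in polynomial time and satisfies $Q_{DR}\ge(R-\varepsilon)Q_{opt}$ on every sufficiently large P(α,γ) network, for each of the following values of R:*

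*(a) $R=\dfrac14+\dfrac{3}{4\sqrt{\zeta(\gamma-1)}}$, for every γ > 2;*

*(b) R = 1/2, if γ ≥ 2.1;*

*(c) $R=1-0.302\,t-t^2/6\ge3/4$ with t = 1 − 1/ζ(γ−1), if γ ≥ 2.5.*

*Proof.* Write Q for $Q_{opt}$. We prove bounds of the form $Q_{DR}\ge RQ-\varepsilon$, with u in place of 1/ζ(γ−1). This is enough. Indeed, u converges by (7), and Q is bounded away from zero by Lemma 1, so the errors can be moved into the factor after decreasing ε.

*(b)* Since ζ(1.1) < 10.59, we may assume u ≥ 0.0944. Use row 4, where σ/Z ≥ 1/2 and ω > 0.3992. The function u·min{2ω, ω + κ(2−u)} is increasing on [0,1]. At u = 0.0944 it exceeds 0.0751, which is more than β. Thus (4) gives $Q_{DR}\ge Q/2-\varepsilon$.

*(c)* Since ζ(1.5) < 2.6124, we may assume u ≥ 0.3827. Put t = 1 − u ≤ 0.6173 and R = 1 − 0.302t − t²/6. Then R ≥ 3/4.

Use row 5, where 0.3029 < ω < 0.3031 and Z > 1.005. The minimum in (4) is attained by its second term. The definitions of ω and Z give

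$$\frac{\sigma-\beta+u(\omega+\kappa(2-u))}{Z}=1-\frac{\omega t+\kappa t^2}{Z}\ge R.$$

As σ/Z < 3/4 ≤ R and Q ≤ 1, inequality (4) yields

$$Q_{DR}\ge\frac\sigma ZQ+\Big(R-\frac\sigma Z\Big)-\varepsilon\ge RQ-\varepsilon.$$

*(a)* If u > 0.4, the bound just proved applies and suffices, because for t ∈ [0,1]

$$\frac{1+3\sqrt{1-t}}4\le1-\frac{3t}8-\frac{3t^2}{32}\le1-0.302\,t-\frac{t^2}6.$$

Now let u ≤ 0.4. By (4), every row of Table 2 satisfies

$$Q_{DR}\ge\rho Q-b+\nu u-\varepsilon.$$

Choose a row whose interval contains Q. On that interval,

$$\rho Q-b-\frac Q4-\frac{9Q^2}{64\nu}\ge0.$$

The left side is concave in Q, so only the endpoints need checking. For rows 1 to 5, the values at the two endpoints are at least (0, 0.00001), (0.001, 0.0003), (0.001, 0.001), (0.0005, 0.003) and (0.01, 0.03). By the inequality of arithmetic and geometric means,

$$Q_{DR}\ge\frac Q4+\frac{9Q^2}{64\nu}+\nu u-\varepsilon\ge\Big(\frac14+\frac34\sqrt u\Big)Q-\varepsilon.\qquad∎$$

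The factor in (a) exceeds the LDF factor for every γ > 2. To see this, let $s=\zeta(\gamma-1)^{-1/2}\in(0,1)$, so that the LDF factor is ζ(γ)s². If s ≤ 1/2, this is at most ζ(2)s/2 < (1+3s)/4. If s > 1/2, use ζ(γ) − 1 ≤ (ζ(γ−1) − 1)/2 to get ζ(γ)s² ≤ (1+s²)/2 < (1+3s)/4.

### 3.4 Networks without Giant Hubs

The additive bounds in the proof of Theorem 1 used only the value of u and the fact that Δ/m is small. They therefore survive any deviation from the power law that creates no giant hub.

**Theorem 2.** *Fix ε > 0. With a suitable constant δ, on every network with sufficiently small Δ/m,*

$$Q_{DR}\ge\tfrac14(1+3\sqrt u)\,Q_{opt}-\varepsilon.$$

*The coefficient of $Q_{opt}$ can be replaced by 1/2 if u ≥ 0.0944, and by 3/4 if u ≥ 0.3827.*

## 4 Maximizing Modularity in Random Scale-free Networks

A *random P(α,γ) network* [2] is formed by giving each vertex as many half-edges as its degree and pairing all half-edges uniformly at random. Loops and parallel edges are kept and counted in (1). "With high probability" means with probability tending to one as α → ∞, for fixed γ.

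### 4.1 Plurality Following (PF) Algorithm

In LDF, a low-degree vertex follows a single neighbor. In the algorithm below, it follows the community in which it has the largest surplus of high-degree neighbors.

Let η = γ − 2 ∈ (0, 1/3], and put

$$\Lambda=\ln(1/\eta),\qquad q=\lceil1/\eta\rceil,\qquad D=\lceil\eta^{-3}\rceil.$$

Let H be the set of *hubs*, the vertices of degree greater than D, and let W = V∖H.

For a probability vector μ on [q], let $(X_1,\dots,X_q)$ be multinomial with d trials and probabilities μ. Define

$$g_d(\mu)=\mathbb E\max_r\,(X_r-d\mu_r),\qquad g(\mu)=\sum_{d\le D}d^{-\gamma}g_d(\mu),\qquad g^*=\max_\mu g(\mu).$$

The function g is continuous. We have $0\le g_d\le(\sum_r\mathrm{Var}\,X_r)^{1/2}\le\sqrt d$, and so $g^*\le\zeta(3/2)$.

For a labeling ψ: H → [q], let $K_r$ be the volume of the hubs with label r. Let $M_{i,r}$ be the number of edges from i ∈ W to those hubs, and let $\mu(\psi)_r=K_r/\mathrm{vol}(H)$.

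> **Algorithm 2. Plurality Following**
> 1. Take a rational probability vector μ\* with g(μ\*) ≥ g\* − η.
> 2. Scan the hubs in a fixed order. Cut the list into q consecutive blocks, block r having volume within 2Δ of $\mu^*_r\,\mathrm{vol}(H)$. Give block r the label r.
> 3. Give each i ∈ W a label r that maximizes $M_{i,r}-k_iK_r/(2m)$.
> 4. Return the division into label classes.

The vector μ\* depends only on γ and can be found by a grid search. For fixed γ, the algorithm is deterministic and takes O(n+m) time. Let $Q_{PF}$ be the modularity of its output.

### 4.2 Approximation Factor

All constants implied by O(·) and Θ(·) below are absolute, and α is large in terms of γ. By (7) and 1/η < ζ(1+η) < 1 + 1/η,

$$\frac n2\le e^\alpha\le n,\qquad\frac n{4\eta}\le m\le\frac n\eta,\qquad|H|\le\frac{e^\alpha}{D}\le\eta^3n,\qquad\mathrm{vol}(W)=O(\Lambda n).\tag{8}$$

Let e(ψ) be the number of edges that join two hubs with the same label. Define

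$$\Phi(\psi)=e(\psi)-\sum_r\frac{K_r^2}{4m}+\sum_{i\in W}\max_r\Big(M_{i,r}-\frac{k_iK_r}{2m}\Big).$$

The next lemma says that the hubs are too few for their labeling to matter, except through the volumes of the label classes.

**Lemma 5.** *With high probability, W spans O(ηΛ²n) edges, and simultaneously for all ψ: H → [q],*

$$\Phi(\psi)=e^\alpha g(\mu(\psi))+O(\eta\Lambda^2n).$$

*Proof.* Fix ψ and write μ = μ(ψ). Two given half-edges are paired with probability 1/(2m−1). Hence $\mathbb E\,e(\psi)=\sum_rK_r^2/(4m)+O(1)$.

Put λ = vol(W)/(2m) = O(ηΛ), so that $K_r/(2m)=(1-\lambda)\mu_r$. Consider i ∈ W. The joint law of the partners of its half-edges is within total variation distance O(D²/m) of $k_i$ independent uniform half-edges. Replacing it by the latter law for every i changes E Φ by O(nD³/m) = o(n).

A uniform half-edge belongs to a hub of label r with probability $(1-\lambda)\mu_r$, and to W with probability λ. Give each half-edge of the second kind an independent label drawn from μ. The resulting counts $X_r$ are multinomial with parameters $k_i$ and μ, and $\mathbb E\sum_r|X_r-M_{i,r}|=k_i\lambda$. Also, $|k_i\mu_r-k_iK_r/(2m)|\le k_i\lambda$. The expected contribution of i is thus within $2k_i\lambda$ of $g_{k_i}(\mu)$. Summing over W gives, uniformly in ψ,

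$$\mathbb E\,\Phi(\psi)=e^\alpha g(\mu)+O(\lambda\,\mathrm{vol}(W))+o(n)=e^\alpha g(\mu)+O(\eta\Lambda^2n).$$

We use the standard martingale inequality for uniform pairings of 2m points [15, Theorem 2.19]. If re-pairing the four points of any two pairs changes a function Y by at most c, then

$$\Pr[\,|Y-\mathbb EY|\ge\tau\,]\le2\exp\big(-\tau^2/(2mc^2)\big).$$

Such a switch changes e(ψ) by at most 2 and the sum over W by at most 4. So the inequality applies to Φ(ψ) with c = 6.

Take τ = 13ηΛn. By (8), the failure probability for one ψ is at most 2exp(−2.3η³Λ²n). Since Λ > 1, the number of labelings is $q^{|H|}\le\exp(2\eta^3\Lambda n)$. A union bound proves the claim about Φ.

The number of edges inside W has expectation O(vol(W)²/m) = O(ηΛ²n). The same inequality applies to it with c = 2. ∎

**Theorem 3.** *There is an absolute constant C such that, for every fixed γ ∈ (2, 7/3], a random P(α,γ) network satisfies, with high probability,*

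$$Q_{PF}\ \ge\ \Big(1-C(\gamma-2)\ln^2\frac1{\gamma-2}\Big)Q_{opt}\qquad\text{and}\qquad Q_{opt}=\Theta(\gamma-2).$$

*Proof.* Assume the conclusions of Lemma 5. Let x: V → [q] be any labeling, and let ψ be its restriction to H. Let $K'_r$ be the volume of the vertices of W with label r. Let e′ be the number of edges inside W whose ends have the same label. Expanding the squares in (1) gives

$$mQ(x)=e(\psi)-\sum_r\frac{K_r^2}{4m}+\sum_{i\in W}\Big(M_{i,x_i}-\frac{k_iK_{x_i}}{2m}\Big)+\Big(e'-\sum_r\frac{K_r'^2}{4m}\Big).$$

By Lemma 5 and (8), the last bracket is O(ηΛ²n) in absolute value. The remaining terms sum to at most Φ(ψ), with equality when W is labeled as in line 3.

Let $Q_q$ be the largest modularity of a division into at most q communities. Lemma 5 now gives

$$mQ_q\le e^\alpha g^*+O(\eta\Lambda^2n).$$

We also have $Q_q\ge(1-1/q)Q_{opt}$ [8, Lemma 3]. This holds for multigraphs too, since merging the communities of a division at random into q groups multiplies its modularity by 1 − 1/q in expectation. As 1/q ≤ η and g\* ≤ ζ(3/2), it follows that

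$$mQ_{opt}\le e^\alpha g^*+O(\eta\Lambda^2n).\tag{9}$$

For fixed γ we have Δ = o(vol(H)), so the labeling of line 2 satisfies μ(ψ) → μ\*. By Lemma 5 and the continuity of g,

$$mQ_{PF}\ge e^\alpha g^*-O(\eta\Lambda^2n).\tag{10}$$

Thus $m(Q_{opt}-Q_{PF})=O(\eta\Lambda^2n)$.

The lower bound of Lemma 1 remains valid with loops and parallel edges. It gives $mQ_{opt}\ge e^\alpha/2-o(n)\ge n/5$, and the first claim follows. Together with (9), it also shows that $mQ_{opt}=\Theta(n)$. Hence $Q_{opt}=\Theta(\eta)$ by (8). ∎

The second claim explains why the comparison with the optimum is needed. On these networks, an analysis that uses only $Q_{opt}\le1$ cannot certify a factor above O(γ−2) for any algorithm, although a linear-time algorithm is nearly optimal when γ is close to 2.

## 5 Conclusions and Discussion

We have raised the worst-case factor ζ(γ)/ζ(γ−1) of Dinh and Thai for every γ > 2. Up to ε, the expected factor is now at least 1/2 for γ ≥ 2.1 and at least 3/4 for γ ≥ 2.5. Under random wiring, a factor tending to one as γ decreases to 2 is achievable in linear time.

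These results have limits. Algorithm 1 is much slower than LDF, since the degree of its polynomial running time grows with the required accuracy. We do not claim that its factors are optimal, and we restricted it to roundings with closed forms so that the constants can be checked directly. The constant C in Theorem 3 has not been optimized, and that theorem is informative only for γ close to 2. It remains open whether the factors of Theorem 1 can be reached in linear time.
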